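# APPROXIMATE SOFTMAX ATTENTION HAS THE RECTANGULAR MATRIX-MULTIPLICATION EXPONENT, EVEN WITH FREE PREPROCESSING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Exact softmax attention on $N$ tokens of width $\lceil N^a\rceil$ is known to require arithmetic circuits with exp and log gates of size $N^{\omega(1,a,1)-o(1)}$. We show that this cost persists under approximation, branching, and unlimited preprocessing of the keys and values. For every sufficiently small positive error, the number of nonlinear real operations needed on a bounded open set equals the border rank of the query–key product, up to absolute constants. The same lower bound holds for one output bit: deciding whether all attention outputs are negative. When the width is at least the number of keys, it holds for every additive error below $1/2$, with Boolean values and sufficiently large queries. The bounds are unconditional and allow any finite set of binary gates definable in an o-minimal structure containing the exponential. The proof represents a program's mixed Hessians as Schur complements and recovers matrix multiplication by varying the attention weights independently of the queries and keys.

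## 1 INTRODUCTION

An attention head compares every query with every key (Vaswani et al., 2017). Let $Q\in\mathbb R^{n\times d}$ and $K\in\mathbb R^{m\times d}$ have rows $q_i$ and $k_j$, and let $v\in\mathbb R^m$. One value channel returns

$$\mathcal A(Q,K,v)_i=\frac{\sum_{j=1}^m e^{\langle q_i,k_j\rangle}v_j}{\sum_{j=1}^m e^{\langle q_i,k_j\rangle}},\qquad i\in[n].\tag{1}$$

For $n=m=N$ and $d=\lceil N^a\rceil$, fast multiplication evaluates (1) in $N^{\omega(1,a,1)+o(1)}$ operations. Anonymous (2026) proved that this is optimal for exact circuits over $+,-,\times,/,\exp,\ln$, called extended arithmetic circuits (eACs). That proof locates the score differences in the span of the circuit's exponential inputs and logarithm outputs.

Fast attention methods typically leave this model. They replace exponentials by polynomials, compare scores, or build an index of the keys in advance. A polynomial approximation has no exponential gates, so the span argument says nothing about it, however accurate it is. *Does the rectangular exponent survive once an algorithm may approximate, branch, and preprocess?*

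We prove that it does, in three accuracy regimes.

### 1.1 Our contributions

1. **Main result: the rectangular exponent without exactness.** Theorem 1 gives a border-rank lower bound for small additive error, for a one-bit decision problem, and for constant additive error at large width. Linear operations and all preprocessing of $(K,v)$ are free. For small error the bound is tight up to absolute constants at every input size.
2. **Technical core: a rank theorem for mixed Hessians.** Theorem 6 bounds the border rank of matrix multiplication by the number of rank-one parameters needed to approximate the mixed Hessians of attention. It makes no reference to exponential gates.
3. **Further consequences: general gates, feature maps, and randomness.** Theorem 9 extends the exact bound of Anonymous (2026) to arbitrary $C^2$ binary gates. Theorem 10 extends the small-error bound to randomized programs with arbitrary feature maps on both sides.

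### 1.2 Related work

The closest result is Theorem 1 of Anonymous (2026): an eAC that equals (1) on an open set has size $\Omega(\mathrm R(\langle n,d,m-1\rangle))$. It improves the per-head exponent $\omega(1,a,a)$ of Saha et al. (2026), who developed the eAC framework. We borrow the reference-key coordinates from the former paper and the device of appending an identity matrix to the keys from the latter. Lin & Myrisiotis (2026) transfer exact local eAC bounds to branching machines. They leave open approximate targets, and piecewise constant targets whose cost lies in finding the piece. Theorem 1 treats both kinds for machines that branch on comparisons.

Fine-grained bounds cover approximation conditionally. Under SETH, attention needs nearly quadratic time (Duman Keles et al., 2023; Alman & Song, 2023), even for any nontrivial error and after polynomial preprocessing (Haverbeck et al., 2026). Gupta et al. (2026) reach the rectangular exponent under a high-dimensional orthogonal-vectors hypothesis. Those results concern short bit strings, whereas ours concern real inputs and need no hypothesis.

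Several ingredients have classical antecedents. Abelson (1980) used mixed Hessians to bound smooth two-party computation. Baur & Strassen (1983) differentiated circuits, and Shoup & Smolensky (1997) used algebraic independence against linear circuits. Bürgisser et al. (1991) proved matrix-multiplication hardness for computation trees.

**Table 1: Unconditional per-head bounds at width $\lceil N^a\rceil$.**

| Result | Required output | Model | Exponent |
|---|---|---|---|
| Saha et al. (2026) | Exact | eAC | $\omega(1,a,a)$ |
| Anonymous (2026) | Exact | eAC | $\omega(1,a,1)$ |
| **Theorem 1(a)** | Small additive error | Trees, free preprocessing | $\omega(1,a,1)$ |
| **Theorem 1(b)** | One bit | Trees, free preprocessing | $\omega(1,a,1)$ |
| **Theorem 1(c)**, $a\ge1$ | Any additive error $<1/2$ | Trees, free preprocessing | $\omega(1,a,1)$ |

## 2 PROGRAM MODEL AND BORDER-RANK LOWER BOUND

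### 2.1 Program Model and Preliminaries

**Gates.** Fix an o-minimal expansion of the real exponential field. *Definable* means definable in this structure with real parameters. A *gate library* is a finite set of definable partial functions $\mathbb R^2\to\mathbb R$ containing multiplication, division, exp, and ln. It may also contain ReLU, maximum, square root, tanh, and GELU (Wilkie, 1996; Speissegger, 1999). Floor is excluded.

**Programs.** A *tree of cost $s$* is a complete ternary tree of depth $s$. Each internal node applies a gate to two affine forms in the inputs and earlier gate values, then branches on the sign of the result. Leaves return affine forms, or a verdict of accept or reject. Coefficients are arbitrary reals. A run that meets an undefined operation fails.

A *program* consists of an arbitrary function $\beta(K,v)$ with values in some $\mathbb R^p$, called the *cache*, and a tree that reads $(Q,\beta(K,v))$. Only the tree is charged. Every eAC of size $s$ gives a program of cost $s$, as does every $s$-step real RAM computation with comparisons and library gates. A tree with $n$ outputs contains at most $(n+1)3^s$ affine forms. By storing the cache's contribution to each form, we may always take $p=(n+1)3^s$.

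**Definable families.** A *definable family* is the collection of fibers of one definable set. Trees with fixed cost and fixed input and output dimensions form such a family. We use the following standard facts (van den Dries, 1998; van den Dries & Miller, 1996). They also hold with "semialgebraic" in place of "definable".

- *Uniform finiteness.* Subsets of $\mathbb R$ in a definable family have boundedly many connected components.
- *Choice.* One can select a point definably from each nonempty member of a definable family.
- *Cell decomposition.* A definable set is a finite union of cells, each definably $C^2$-diffeomorphic to some $\mathbb R^j$. A definable function on an open set is $C^2$ outside a closed null set.
- *Dimension.* The boundary of a definable subset of $\mathbb R^j$ has dimension below $j$. Dimension adds under products. The union of a definable $p$-parameter family of sets of dimension at most $j$ has dimension at most $p+j$.

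**Notation.** A *box* is a product of nonempty bounded open intervals, with volume normalized to one. Errors and unmarked norms are entrywise maxima, and $\|\cdot\|_2$ is the entrywise Euclidean norm. The tensor $\langle n,d,t\rangle$ is the trilinear form $\langle W,XY^\top\rangle$, where $X\in\mathbb R^{n\times d}$ and $Y\in\mathbb R^{t\times d}$. Real tensor rank is $\mathrm R$. The border rank $\underline{\mathrm R}$ is the least $r$ for which a tensor is a limit of real tensors of rank at most $r$. Both are subadditive and at least the rank of any flattening.

### 2.2 Border-Rank Lower Bound

**Theorem 1 (Approximation and decision with free preprocessing).** *There is an absolute constant $c>0$ such that the following hold for every gate library and all $n,d\ge1$, $m\ge2$.*

**(a)** *For every nonempty open set $U$ of inputs there is $\varepsilon_0>0$ such that every program with additive error at most $\varepsilon_0$ on $U$ has cost at least*
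$$c\,\underline{\mathrm R}(\langle n,d,m-1\rangle).$$
*If $U$ is bounded, every positive error is attainable at cost $4\,\underline{\mathrm R}(\langle n,d,m-1\rangle)$.*

**(b)** *Let $d\ge2$. A program that decides whether all $n$ outputs of $\mathcal A$ are negative, for all inputs with entries in $[-1,1]$, has cost at least $c\,\underline{\mathrm R}(\langle n,d,m-1\rangle)$.*

**(c)** *Let $d\ge2$ and $0\le\delta<1/2$. There is a finite $B$ such that every program with additive error at most $\delta$ for all $\|Q\|\le B$, $\|K\|\le1$, $v\in\{0,1\}^m$ has cost at least*
$$c\,\underline{\mathrm R}(\langle n,d,\min\{d,m-1\}\rangle).$$

The thresholds $\varepsilon_0$ and $B$ depend on the dimensions and the library, and on $U$ and $\delta$ respectively. Entrywise relative error below one preserves signs. By (b), any such approximation on the unit cube therefore costs at least $c\,\underline{\mathrm R}(\langle n,d,m-1\rangle)-n$.

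**Corollary 2 (The rectangular exponent).** *Fix $a>0$, and let $n=m=N$ and $d=\lceil N^a\rceil$. Tasks (a) and (b) require cost $\Omega(N^{\omega(1,a,1)})$, and so does task (c) when $a\ge1$. Each can be solved without preprocessing in $N^{\omega(1,a,1)+o(1)}$ scalar operations, additions included.*

### 2.3 Proof Overview

The mixed Hessian of a computation with $s$ gates is a Schur complement of a matrix with $O(s)$ variable rank-one terms. The derivative of a Schur complement in one such parameter has rank at most one. Hence a smooth family of these Hessians has a derivative tensor of rank $O(s)$ (Section 3).

We apply this to a family larger than the one the program evaluates. Being close to such a Schur complement is a semialgebraic condition, while the weights $e^{\langle q_i,k_j\rangle}$ are algebraically independent. This lets us freeze $Q$, $K$, and the preprocessing, and still vary every weight. The resulting derivative tensor is matrix multiplication plus a term of small rank (Section 4).

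To handle decision problems, we minimize a simple objective over the accepted inputs. The optimal value has Hessians of the same form (Section 5).

**Why Taylor coefficients do not suffice.** The Hessians of (1), differentiated along actual inputs, move in only $O(Nd)$ directions. The tensor $\langle N,d,N\rangle$ needs $N^2$ directions. Freeing the weights supplies them.

## 3 SCHUR COMPLEMENTS AND TENSOR RANK

We begin with a standard estimate from tame geometry. Derivatives are understood almost everywhere.

**Lemma 3 (Small functions have mostly small derivatives).** *Let $g$ range over a definable family of functions on a box. Uniformly in $g$ and $\varepsilon,\delta>0$,*
$$\operatorname{vol}\{|g|\le\varepsilon,\ \|\nabla g\|>\delta\}=O(\varepsilon/\delta).$$
*For $\varepsilon\le1$, also $\operatorname{vol}\{|g|\le\varepsilon,\ \|\nabla^2g\|>\varepsilon^{1/4}\}=O(\varepsilon^{1/4})$.*

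*Proof.* Consider the points near which $g$ is $C^1$ and at which $|g|\le\varepsilon$ and $|\partial_i g|>\delta$. By uniform finiteness, they meet each line parallel to the $i$th axis in boundedly many intervals. On each interval $g$ is monotone, so the length is at most $2\varepsilon/\delta$. Fubini's theorem and a sum over $i$ give the first claim.

For the second, apply the first to $g$ with $(\varepsilon,\varepsilon^{1/2})$. Then apply it to the first partial derivatives, extended by zero, with $(\varepsilon^{1/2},\varepsilon^{1/4})$. □

An *$r$-parameter Schur map* is a rational map
$$\Sigma(\theta)=M_{11}-M_{12}M_{22}^{-1}M_{21},\qquad
\begin{pmatrix}M_{11}&M_{12}\\M_{21}&M_{22}\end{pmatrix}=C_0+\sum_{\nu=1}^r\theta_\nu C_\nu,$$
defined where $M_{22}$ is invertible. Here $C_0$ is any constant matrix, and $C_1,\dots,C_r$ are constant matrices of rank at most one. The *format* of $\Sigma$ consists of $r$ and the block sizes. Differentiation gives
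$$\partial_\nu\Sigma=\begin{pmatrix}I&-M_{12}M_{22}^{-1}\end{pmatrix}C_\nu\begin{pmatrix}I\\-M_{22}^{-1}M_{21}\end{pmatrix},\tag{2}$$
which has rank at most one. We regard the derivative of a matrix-valued map as a tensor of order three.

**Lemma 4 (Derivative tensors).** *Fix a format with $r$ parameters, a semialgebraic family of $C^1$ matrix-valued maps $F$ on a box $\mathcal B$, and $\rho>0$. There is a constant $C$ with the following property. Let $\Sigma$ have this format, let $L,J$ be matrices, and let $\eta\ge0$. If*
$$Z=\{E\in\mathcal B:\ \|F(E)-L\Sigma(\theta)J\|\le\eta\text{ for some }\theta\}$$
*has volume at least $\rho$, then $DF(E)$ is within $C\eta$ of a tensor of rank at most $r$ on a set of volume at least $\rho/2$.*

*Proof.* Choose a witness $\theta(E)$ semialgebraically, uniformly in all the data. Put $g(E)=F(E)-L\Sigma(\theta(E))J$ on $Z$, and $g=0$ elsewhere. Almost every point of $Z$ has a neighborhood in $Z$ on which $\theta$ is $C^1$. At such a point,
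$$(DF-Dg)[\dot E]=\sum_{\nu=1}^r D\theta_\nu[\dot E]\;L(\partial_\nu\Sigma)J.$$
By (2), this tensor has rank at most $r$.

If $\eta=0$, then $g=0$. Otherwise apply Lemma 3 to each entry of $g$, with $(\varepsilon,\delta)=(\eta,C\eta)$. The exceptional volume is $O(1/C)$, which is at most $\rho/2$ for large $C$. □

**Definition 5 (Representable Hessians).** Let $f(x,y)$ be $C^2$ on a box $\Omega_1\times\Omega_2$, with mixed Hessian $H_f=(\partial_{x_i}\partial_{y_j}f)$. An *$\eta$-representation* on a Borel set $G$ consists of a Schur map $\Sigma$ and arbitrary matrix-valued functions $L(x),J(y)$ such that each $(x,y)\in G$ admits a $\theta$ with
$$\|H_f(x,y)-L(x)\Sigma(\theta)J(y)\|\le\eta.$$
We call $f$ *$r$-representable in the limit* if, for one format with $r$ parameters and one $\gamma>0$, it has an $\eta$-representation on a set of volume at least $\gamma$ for every $\eta>0$. We call it *exactly $r$-representable* if this holds with $\eta=0$.

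The factors $L$ and $J$ will be Jacobians of the preprocessing maps.

## 4 A RANK THEOREM FOR MIXED HESSIANS

In this section $K$ has $t\ge1$ rows. Fix nonzero reals $c_1,\dots,c_t$ and $\kappa\in\{0,1\}$, and put
$$\psi(u)=\frac{\sum_{j=1}^t c_je^{u_j}}{1+\kappa\sum_{j=1}^t e^{u_j}},\qquad f(Q,K)=\sum_{i=1}^n\psi(Kq_i).\tag{3}$$
Fix any box $\Omega_1\times\Omega_2\subset\mathbb R^{n\times d}\times\mathbb R^{t\times d}$.

**Theorem 6 (Hessian rank theorem).** *If $f$ is $r$-representable in the limit on this box, then $\underline{\mathrm R}(\langle n,d,t\rangle)\le12r$. If it is exactly $r$-representable, then $\mathrm R(\langle n,d,t\rangle)\le12r$.*

Write $\exp[\cdot]$ for the entrywise exponential. Choose a box $\mathcal B\subset(0,\infty)^{n\times t}$ that contains $\exp[QK^\top]$ throughout $\Omega_1\times\Omega_2$. We first show that separate functions of $Q$ and $K$ cannot confine these weights to a thin semialgebraic set.

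**Lemma 7 (Freeing the weights).** *Let $(Z_{a,b})$, with $a\in\mathbb R^p$ and $b\in\mathbb R^{p'}$, be a semialgebraic family of subsets of $\mathcal B$. For every $\gamma>0$ there is $\rho>0$ with the following property. Let $a(Q)$ and $b(K)$ be arbitrary functions such that*
$$\exp[QK^\top]\in Z_{a(Q),b(K)}$$
*on a Borel set $G\subseteq\Omega_1\times\Omega_2$ of volume at least $\gamma$. Then $\operatorname{vol}Z_{a(Q),b(K)}\ge\rho$ for some $(Q,K)\in G$.*

*Proof.* Suppose that $(G_l,a_l,b_l)$ is a counterexample for $\rho=1/l$, for every $l\ge1$.

**1. One query matrix against many key matrices.** For $\mathbf K=(K^0,\dots,K^p)\in\Omega_2^{p+1}$, let
$$G_l(\mathbf K)=\{Q:(Q,K^h)\in G_l\text{ for }h=0,\dots,p\}.$$
Fubini's theorem and Jensen's inequality give $\int\operatorname{vol}G_l(\mathbf K)\,d\mathbf K\ge\gamma^{p+1}$. By the reverse Fatou lemma, $\limsup_l\operatorname{vol}G_l(\mathbf K)>0$ on a set of tuples of positive volume.

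For almost every tuple, its $(p+1)t$ rows $k_j^h$ are linearly independent over $\mathbb Q$. Fix a tuple with both properties. Pass to a subsequence on which $\operatorname{vol}G_l(\mathbf K)\ge\gamma'>0$.

**2. A polynomial relation.** The semialgebraic set
$$S_l=\bigcup_{a\in\mathbb R^p}\ \prod_{h=0}^p\partial Z_{a,b_l(K^h)}\ \subseteq\ \mathbb R^{(p+1)nt}$$
has dimension at most $p+(p+1)(nt-1)=(p+1)nt-1$.

The sets $S_l$ belong to one semialgebraic family. By quantifier elimination, each is described by the signs of boundedly many polynomials of bounded degree. Let $P_l$ be the product of those that are not identically zero. Then $P_l$ vanishes on $S_l$, since otherwise $S_l$ would have an interior point. Normalize the coefficient vectors and pass to a subsequence with $P_l\to P\ne0$.

If $Q\in G_l(\mathbf K)$, then $\exp[Q(K^h)^\top]$ lies in $Z_{a_l(Q),b_l(K^h)}$, which has volume below $1/l$. Its distance to the boundary of that set is therefore $O(l^{-1/(nt)})$. So the point
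$$\mathcal E(Q)=\big(\exp[Q(K^h)^\top]\big)_{h=0}^p$$
is within $O(l^{-1/(nt)})$ of $S_l$. It follows that $P(\mathcal E(Q))=0$ whenever $Q$ lies in infinitely many $G_l(\mathbf K)$. These $Q$ have volume at least $\gamma'$, so the analytic function $P\circ\mathcal E$ vanishes identically.

**3. Independence.** Substituting $\mathcal E(Q)$ into the monomial with exponents $\nu_{hij}$ gives
$$\exp\Big(\sum_i\Big\langle q_i,\sum_{h,j}\nu_{hij}k_j^h\Big\rangle\Big).$$
By the choice of $\mathbf K$, distinct monomials give distinct linear forms in $Q$. Exponentials of distinct linear forms are linearly independent. Thus $P=0$, a contradiction. □

*Proof of Theorem 6.* For a positive matrix $E$, let $u^i\in\mathbb R^t$ be the entrywise logarithm of its $i$th row. Let $X\in\mathbb R^{n\times d}$ have rows $x_i$, let $Y\in\mathbb R^{t\times d}$, and define the bilinear form
$$\mathcal H(Q,K,E)[X,Y]=\sum_i\langle\nabla\psi(u^i),Yx_i\rangle+\sum_i\nabla^2\psi(u^i)[Kx_i,Yq_i].\tag{4}$$
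This is a rational function of $(Q,K,E)$ with no poles at positive $E$. The chain rule gives $H_f(Q,K)=\mathcal H(Q,K,\exp[QK^\top])$. Put $\mathcal T=D_E\mathcal H$.

**1. The tensor $\mathcal T$ has small border rank.** Fix the format and $\gamma$ from Definition 5. Consider the semialgebraic family
$$Z_{a,b}=\{E\in\mathcal B:\|\mathcal H(Q,K,E)-L\Sigma(\theta)J\|\le\eta\text{ for some }\theta\},$$
where $a=(Q,L)$ and $b=(K,J,\Sigma,\eta)$. Take $\rho$ from Lemma 7 for volume $\gamma/2$. Then take $C$ from Lemma 4 for the family $\mathcal H(Q,K,\cdot)$. Neither constant depends on $\eta$.

Let $V_\eta\subseteq\Omega_1\times\Omega_2\times\mathcal B$ be the semialgebraic set on which $\mathcal T$ is within $C\eta$ of a tensor of rank at most $r$. Take an $\eta$-representation on a set $G$ of volume at least $\gamma$. Let $G'\subseteq G$ consist of the pairs $(Q,K)$ whose section of $V_\eta$ has volume below $\rho/2$.

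If $\operatorname{vol}G'\ge\gamma/2$, then Lemma 7 gives a point of $G'$ with $\operatorname{vol}Z_{a,b}\ge\rho$. Lemma 4 shows that this point is not in $G'$, which is absurd. Hence $\operatorname{vol}V_\eta\ge\gamma\rho/4$.

The sets $V_\eta$ decrease as $\eta\downarrow0$. Thus $\underline{\mathrm R}(\mathcal T)\le r$ on a set of positive volume. In the exact case, the same argument with $\eta=0$ gives $\mathrm R(\mathcal T)\le r$ on such a set.

**2. Extracting matrix multiplication.** Make the invertible substitution $\dot E_{ij}=E_{ij}\dot u^i_j$. Differentiating (4) gives $\mathcal T=\mathcal T_1+\mathcal T_2$, where
$$\mathcal T_1=\sum_i\nabla^2\psi(u^i)[\dot u^i,Yx_i],\qquad
\mathcal T_2=\sum_i\nabla^3\psi(u^i)[\dot u^i,Kx_i,Yq_i].$$
If every $\nabla^2\psi(u^i)$ is invertible, then $\mathcal T_1$ is isomorphic to $\langle n,d,t\rangle$.

Invertibility holds when all entries of $E$ equal a small $\tau>0$, because then $\nabla^2\psi=\tau\operatorname{diag}(c_1,\dots,c_t)+O(\tau^2)$. If also $Q=0$, then $\mathcal T_2=0$, so the $\dot E$-flattening of $\mathcal T$ has rank $nt$. Both properties follow from the nonvanishing of minors that are rational in $(Q,K,E)$. They therefore hold almost everywhere. Choose a point with both properties in the set from Step 1. The flattening gives $nt\le r$.

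Finally, $\psi$ is a function of the two sums $\sum_jc_je^{u_j}$ and $\sum_je^{u_j}$, whose second and third derivatives are diagonal. By the chain rule, $\nabla^3\psi$ is the sum of a diagonal tensor, six products of a diagonal matrix with a vector, and a restriction of a $2\times2\times2$ tensor. Its rank is at most $t+6t+4\le11t$. Consequently,
$$\underline{\mathrm R}(\langle n,d,t\rangle)\le\underline{\mathrm R}(\mathcal T)+\mathrm R(\mathcal T_2)\le r+11nt\le12r.$$
In the exact case these inequalities hold for rank. □

## 5 FROM THE RANK THEOREM TO THE PROGRAM LOWER BOUND

One construction covers both evaluation and decision. Let $T$ be a tree with inputs $(\xi,\zeta,z)$, each of whose leaves carries a scalar output and a verdict. Let $\pi(\xi,z)$ be a polynomial of degree at most two that is convex in $z$. Define
$$\operatorname{val}_T(\xi,\zeta)=\inf_z\{T(\xi,\zeta,z)+\pi(\xi,z):T\text{ accepts }(\xi,\zeta,z)\}.$$
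Ordinary evaluation is the case where $z$ is empty, $\pi=0$, and all leaves accept.

**Proposition 8 (Hessians of programs).** *Fix $s$, $\pi$, the input dimensions, $\gamma>0$, and a definable $C^2$ function $f$ on a box $\Omega_1\times\Omega_2$. Fix definable families of maps $\alpha$ on $\Omega_1$ and $\beta$ on $\Omega_2$. Suppose that for every $\varepsilon>0$ there are members $\alpha,\beta$ and a tree $T$ of cost $s$ such that*
$$|\operatorname{val}_T(\alpha(x),\beta(y))-f(x,y)|<\varepsilon$$
*on a set of volume at least $\gamma$. Then $f$ is $15s$-representable in the limit. If $\alpha$ is always the identity, one may take $L=I$.*

Appendix A proves this by replacing the gates with smooth penalties.

The proposition requires definable caches, and this loses nothing. In each task of Theorem 1, consider the cache vectors that make a given tree correct on all queries allowed with a given $(K,v)$. They form a definable family in $(K,v)$, the tree, and the task parameters. (In (a), first shrink $U$ to a box.) For a correct program these sets are nonempty. Definable choice therefore replaces its cache by a member of one fixed definable family.

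*Proof of Theorem 1(a).* Suppose that cost $s$ achieves every positive error on $U$, and put $t=m-1$. Fix $k_1$ and $v$ at a point of $U$ where $v_{j+1}\ne v_1$ for all $j\in[t]$. Let $\bar K$ have rows $k_{j+1}-k_1$, and let $(Q,\bar K)$ range over a small box. Then
$$\sum_i\mathcal A(Q,K,v)_i-nv_1=\sum_i\psi(\bar Kq_i),$$
with $c_j=v_{j+1}-v_1$ and $\kappa=1$ in (3).

Summing outputs is free. Proposition 8 and Theorem 6 give $\underline{\mathrm R}(\langle n,d,t\rangle)\le180s$. So for the largest integer $s$ violating this inequality, some error $\varepsilon_0>0$ is unattainable.

For the upper bound, approximate $\langle n,d,t\rangle$ by a tensor of rank $\underline{\mathrm R}(\langle n,d,t\rangle)$. On a bounded set, this many products approximate $Q\bar K^\top$ as closely as desired. Another $nt$ exponentials, $nt$ products with values, and $n$ divisions complete the evaluation. The claim follows because $nt\le\underline{\mathrm R}(\langle n,d,t\rangle)$. □

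*Proof of Theorem 1(b).* Put $t=m-1$, and let $\bar Q\in(0,1/d)^{n\times(d-1)}$ and $\bar K\in(0,1)^{t\times(d-1)}$. Use the queries $(\bar q_i,z_i)$. Give value $1/t$ to each key $(\bar k_j,0)$, and value $-1$ to one further key $(0,\dots,0,1)$. Output $i$ is negative exactly when
$$e^{z_i}>\psi(\bar K\bar q_i),\qquad\psi(u)=\frac1t\sum_je^{u_j}.$$
The threshold $\psi(\bar K\bar q_i)$ lies in $(1,e)$.

Given a decision program of cost $s$, first reject unless $z\in[0,1]^n$. Then run the program, keep its verdict, and output $\sum_ie^{z_i}$. This tree has cost $s+3n$. With $\pi=0$, its value is $\sum_i\psi(\bar K\bar q_i)$. Proposition 8 and Theorem 6 give
$$\underline{\mathrm R}(\langle n,d,t\rangle)\le2\,\underline{\mathrm R}(\langle n,d-1,t\rangle)\le360(s+3n).$$

It remains to show that $2s\ge n$. The program accepts $\bar Q=0$, $z=\frac12\mathbf 1$. If $2s<n$, some nonzero $w$ is annihilated by the $z$-parts of all $2s$ gate arguments on that path. By induction along the path, replacing $z$ by $z+w$ changes no gate value. Scale $w$ so that $\|w\|=1/2$ and some coordinate equals $-1/2$. The program then accepts an input in the unit cube with a zero output, a contradiction. Hence $\underline{\mathrm R}(\langle n,d,t\rangle)\le2520s$. □

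*Proof of Theorem 1(c).* Suppose that cost $s$ achieves error $\delta$ for every finite $B$. Put $p=\lfloor d/2\rfloor$ and $t=\min\{p,m-1\}$. Let
$$\bar Q\in(0,1)^{n\times p},\qquad\bar K\in(0,1)^{t\times p},\qquad W\in(-2,-1)^{n\times t}.$$
For $Z\in\mathbb R^{n\times t}$ with rows $z_i$, use the queries $\lambda(\bar q_i,-z_i,0)$. Use $t$ keys $(\bar k_j,e_j,0)$ of value one and $m-t$ zero keys of value zero. The scores of the first $t$ keys form the matrix $\lambda\Delta$, where $\Delta=\bar Q\bar K^\top-Z$.

Given $0<\varepsilon<1$, choose $\lambda$ with $me^{-\lambda\varepsilon}<1/2-\delta$. Put $B_0=2+(p+3)\sqrt{nt}$, and take a program for $B=\lambda B_0$. Use $n$ more gates to accept exactly when all reported outputs are below $1/2$. For $\|Z\|\le B_0$, the resulting tree accepts if every $\Delta_{ij}\le-\varepsilon$, and rejects if some $\Delta_{ij}\ge\varepsilon$.

Give this tree output zero, and minimize $\pi=\|Z-W\|_2^2$. The matrix $Z=\bar Q\bar K^\top+\varepsilon\mathbf 1\mathbf 1^\top$ is accepted and has $\pi\le nt(p+3)^2$. Matrices with $\|Z\|>B_0$ have larger $\pi$. Every remaining accepted matrix satisfies $Z_{ij}>(\bar Q\bar K^\top)_{ij}-\varepsilon>W_{ij}$. Thus, as $\varepsilon\to0$, the value converges uniformly to
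$$f=\|\bar Q\bar K^\top-W\|_2^2.$$

Apply Proposition 8 with $x=(\bar Q,W)$, $y=\bar K$, and $L=I$. The $(\bar Q,\bar K)$ block of $H_f$ is $-2\langle W,XY^\top\rangle$ plus a form independent of $W$. For each $\eta$, Fubini's theorem gives a pair $(\bar Q,\bar K)$ for which the representation holds on a set of $W$ whose volume is bounded below independently of $\eta$. Apply Lemma 4 to this block as a function of $W$, and let $\eta\to0$. We obtain
$$\underline{\mathrm R}(\langle n,p,t\rangle)\le15(s+n).$$

Again $2s\ge n$. To see this, use queries $(z_i,0,\dots,0)$ with $z\in\mathbb R^n$, one key $e_1$ of value one, and zero keys of value zero. If $2s<n$, all gate values are constant along a line $z=\tau w$ with $\|w\|=w_i=1$ for some $i$. The reported output $i$ is affine in $\tau$ and lies in $[-1/2,3/2]$ for $|\tau|\le B$. Between $\tau=-\sqrt B$ and $\tau=\sqrt B$, it changes by at most $2/\sqrt B$. The true output changes by $1-o(1)$ as $B\to\infty$, contradicting $2\delta<1$.

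Since $d\le3p$ and $\min\{d,m-1\}\le3t$, splitting into nine blocks gives $\underline{\mathrm R}(\langle n,d,\min\{d,m-1\}\rangle)\le405s$. The largest integer $s$ violating this inequality must therefore fail for some finite $B$. All three parts hold with $c=1/2520$. □

*Proof of Corollary 2.* Bini's theorem gives $\mathrm R(\mathcal T^{\otimes k})\le\underline{\mathrm R}(\mathcal T)^{k}2^{o(k)}$ for each fixed tensor $\mathcal T$ (Bini, 1980; Bürgisser et al., 1997, Chapters 15 and 20). Passing between real and complex rank costs only a constant factor. Applied to $\langle N,d,N\rangle$, this gives
$$N^{\omega(1,a,1)}\le\underline{\mathrm R}(\langle N,d,N\rangle)\le2\,\underline{\mathrm R}(\langle N,d,N-1\rangle).$$
Theorem 1 now gives the lower bounds. For the upper bounds, compute $QK^\top$ and finish with $O(N^2)$ operations. □

## 6 EXACT EVALUATION WITH ARBITRARY SMOOTH GATES

Exact evaluation needs no definability assumption. A *smooth circuit* on an open set $U$ starts from arbitrary finite-dimensional $C^1$ features $\alpha(Q)$ and $\beta(K,v)$. Its $e$th gate computes $g_e=\sigma_e(\ell_e,\ell_e')$. Here $\ell_e,\ell_e'$ are affine in the features and earlier gates, and $\sigma_e$ is any function that is $C^2$ near the arguments it receives. The outputs are affine forms.

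**Theorem 9 (Exact smooth-gate complexity).** *On every nonempty open set, the least number $s$ of gates in a smooth circuit for $\mathcal A$ satisfies*
$$\tfrac1{72}\mathrm R(\langle n,d,m-1\rangle)\le s\le4\,\mathrm R(\langle n,d,m-1\rangle).$$

An eAC whose operations are defined throughout $U$ is a smooth circuit. The theorem therefore contains Theorem 1 of Anonymous (2026).

*Proof.* The upper bound is that of Theorem 1(a), using an exact rank decomposition.

For the lower bound, restrict as in the proof of Theorem 1(a). The circuit then computes the function (3) as $F(\alpha,\beta)$, where $F(\xi,\zeta)$ is the value of an affine form $\ell$ in the features and gates. Introduce the Lagrangian
$$\Psi(\xi,\zeta,w)=\ell+\sum_{e=1}^s\lambda_e\big(\sigma_e(\ell_e,\ell'_e)-g_e\big),\qquad w=(g,\lambda).$$
The block $\Psi_{\lambda\lambda}$ is zero, and $\Psi_{\lambda g}$ is triangular with diagonal $-1$. So $\Psi_{ww}$ is invertible. The equations $\Psi_\lambda=0$ force $g$ to be the gate values, and $\Psi_g=0$ then determines $\lambda$. This critical point is $C^1$ in $(\xi,\zeta)$ and has critical value $F$.

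At that point $F_\xi=\Psi_\xi$, and implicit differentiation gives
$$H_f=(D\alpha)^\top\big(\Psi_{\xi\zeta}-\Psi_{\xi w}\Psi_{ww}^{-1}\Psi_{w\zeta}\big)D\beta.$$
Apart from a quadratic polynomial, $\Psi$ is a sum of $s$ functions of three affine forms each. Symmetric $3\times3$ matrices are spanned by six fixed matrices of rank one. So $\nabla^2\Psi$ is a constant matrix plus a variable combination of $6s$ fixed matrices of rank at most one. Thus $f$ is exactly $6s$-representable, and Theorem 6 applies. □

## 7 EXTENSIONS AND THE SCOPE OF THE LOWER BOUND

**Randomness and two-sided preprocessing.** A *randomized two-sided program* of cost $s$ draws a triple $(T,\alpha,\beta)$ independently of the input and returns $T(\alpha(Q),\beta(K,v))$. The tree has cost $s$. Both feature maps are arbitrary functions into finite-dimensional real spaces.

**Theorem 10 (Arbitrary random features).** *Fix a gate library, a nonempty open set $U$, and $p_0>0$. There is $\varepsilon_0>0$ with the following property. If a randomized two-sided program has error at most $\varepsilon_0$ with probability at least $p_0$ on each input in $U$, then its cost is at least $\underline{\mathrm R}(\langle n,d,m-1\rangle)/180$.*

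Appendix B gives the proof.

**Some restrictions are necessary.** Free preprocessing makes narrow attention easy at moderate additive accuracy.

**Proposition 11 (Upper bound from point location).** *For $0<\delta<1$, a program of cost $O(nd^6\log(m/\delta))$ has additive error at most $\delta$ for all $Q,K$ and all $v\in[-1,1]^m$.*

The proof is in Appendix C. For $a<1/6$ and constant $\delta$, this cost is subquadratic. So part (c) cannot give the full exponent at every width in this model. In the same range, with values in $[-1,1]$, the threshold in part (a) must satisfy $\log(1/\varepsilon_0)=\Omega(N^{1-6a})$.

**Scope and open directions.** Our proofs give no explicit values for $\varepsilon_0$ or $B$, and no bound on bit complexity. Parts (b) and (c) concern deterministic programs, and part (b) uses values of both signs. An unconditional rectangular bound at inverse-polynomial additive error and polynomially bounded entries, with preprocessing charged, remains open.

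## 8 CONCLUSION

The nonlinear cost of exact attention is the rank of rectangular matrix multiplication, and the nonlinear cost of sufficiently accurate attention is its border rank, each up to absolute constants. Unlimited preprocessing does not lower the latter cost. The border-rank lower bound also holds for a single decision bit and, at large width, for every nontrivial additive error. In each case, matrix multiplication appears in the derivative of a family of Hessians, to which each gate contributes only constant rank.

## REPRODUCIBILITY AND AI USE STATEMENT

The work involves no experiments. All arguments appear in the text and appendices, apart from the cited results. The paper was written by an AI system, and its proofs have not been refereed or formally verified.

## A PROOF OF PROPOSITION 8

Fix $\eta>0$. Take $T,\alpha,\beta$ for an error $\varepsilon$, whose required size is determined in A.2.

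### A.1 Replacing runs by equations

For each library gate $\sigma$ and each sign, consider the triples $(a,b,\sigma(a,b))$ whose last coordinate has that sign. They form a definable set of dimension at most two. By cell decomposition, this set is a finite union of images of definable $C^2$ maps $\phi:\mathbb R^2\to\mathbb R^3$. For cells of lower dimension, $\phi$ ignores some arguments. Fix these charts once for the library.

Choose an accepting leaf, and at each node on its path choose a chart for the gate and sign at that node. These choices give a system
$$A_e(\xi,\zeta,w)=\phi_e(p_e),\qquad e\in[s].\tag{5}$$
Here $w=(z,g_1,\dots,g_s,p_1,\dots,p_s)$ with $p_e\in\mathbb R^2$. The affine map $A_e$ lists the two arguments of gate $e$ and its proposed value $g_e$.

By induction on $e$, every solution describes an accepting run. Conversely, every accepting run solves one of these systems. The number of systems is bounded in terms of $s$ and the library.

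Let $\ell$ be the output form at the leaf. Then $\operatorname{val}_T$ is the minimum, over the systems, of the infimum of $\ell+\pi$ subject to (5). For one system, this infimum at $(\alpha(x),\beta(y))$ differs from $f(x,y)$ by less than $\varepsilon$ on a set of volume at least $\gamma_0>0$. The constant $\gamma_0$ is independent of $\varepsilon$. Fix this system.

### A.2 Replacing equations by penalties

We use the classical quadratic penalty method. For $\lambda,\mu>0$, put
$$\Psi(\xi,\zeta,w)=\ell+\pi+\mu\|w\|_2^2+\lambda\sum_{e=1}^s\|A_e-\phi_e(p_e)\|_2^2.\tag{6}$$
This function is $C^2$ everywhere. Its first three terms form a strongly convex quadratic in $w$, and its last term is nonnegative. Hence
$$h(x,y)=\min_w\Psi(\alpha(x),\beta(y),w)$$
is finite and attained.

Fix $\mu$ and a point at which (5) is feasible. As $\lambda\to\infty$, the minima are bounded above by the value at any feasible $w$. The minimizers therefore stay bounded, and their squared residuals are $O(1/\lambda)$. Every cluster point is feasible. Thus $h$ tends to the constrained minimum of $\ell+\pi+\mu\|w\|_2^2$. As $\mu\downarrow0$, this minimum tends to the constrained infimum of $\ell+\pi$.

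By pointwise convergence, we can choose $\mu$ and then $\lambda$ so that $|h-f|<\varepsilon$ on a set of volume at least $\gamma_0/2$. All possible functions $h-f$ lie in one definable family, with $\lambda$ and $\mu$ among its parameters. By Lemma 3, if $\varepsilon$ is small enough in terms of $\eta$, $\gamma_0$, and this family, then
$$\|H_h-H_f\|\le\eta/2\tag{7}$$
on a set of volume at least $\gamma_0/4$.

### A.3 The Hessian of the minimum

Choose a minimizer $w(x,y)$ definably. Outside a null set, $w,\alpha,\beta$ are locally $C^2$. Put $L=(D\alpha)^\top$ and $J=D\beta$, extended by zero where undefined. At the minimizer, $\Psi_w=0$ and $P=\Psi_{ww}$ is positive semidefinite. Differentiating $\Psi_w=0$ in $x$ and in $y$ gives
$$L\Psi_{\xi w}=-w_x^\top P,\qquad\Psi_{w\zeta}J=-Pw_y.$$
Since $\nabla_xh=L\Psi_\xi$, we have $H_h=L\Psi_{\xi\zeta}J-w_x^\top Pw_y$. Also $P(P+\tau I)^{-1}P\to P$ as $\tau\downarrow0$. Therefore
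$$H_h=\lim_{\tau\downarrow0}L\big(\Psi_{\xi\zeta}-\Psi_{\xi w}(P+\tau I)^{-1}\Psi_{w\zeta}\big)J.\tag{8}$$
By (7), for one sufficiently small $\tau$ the expression inside the limit is within $\eta$ of $H_f$ on a definable set of volume at least $\gamma_0/8$.

It remains to count parameters. The first three terms of (6) have constant Hessian. Each penalty depends on the five affine forms $(A_e,p_e)$. Its Hessian is therefore $B_e^\top\Theta_eB_e$, with $B_e$ constant and $\Theta_e$ a symmetric $5\times5$ matrix. The fifteen rank-one matrices $(e_i+e_j)(e_i+e_j)^\top$, for $1\le i\le j\le5$, span all such $\Theta_e$.

Keep the rows $(\xi,w)$ and columns $(\zeta,w)$ of $\nabla^2\Psi$, and add $\tau I$ to the $(w,w)$ block. The result is a constant matrix plus a variable combination of $15s$ fixed matrices of rank at most one. Its Schur complement is the middle factor in (8). Neither the format nor the volume bound $\gamma_0/8$ depends on $\eta$. □

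## B PROOF OF THEOREM 10

We use Proposition 4.1 of Chernikov & Starchenko (2018), specialized to o-minimal structures and finite sets:

*For a definable relation $\mathcal R$ and $p_0>0$, there are $\delta>0$ and two definable families with the following property. If $\mathcal R$ contains at least a $p_0$ fraction of a finite product $F_1\times F_2$, then these families have members $S_1,S_2$ such that $S_1\times S_2\subseteq\mathcal R$ and $|S_i\cap F_i|\ge\delta|F_i|$ for $i=1,2$.*

Suppose that cost $s$ achieves every positive error with probability at least $p_0$. Restrict as in Theorem 1(a), so that the target is the function $f(x,y)$ of (3) on $\Omega_1\times\Omega_2$. Reduce both feature dimensions to $(n+1)3^s$, as in Section 2.1. Define one relation $\mathcal R$ between tuples $(x,\xi,T,\varepsilon)$ and $(y,\zeta)$ by
$$(x,y)\in\Omega_1\times\Omega_2,\qquad|T(\xi,\zeta)-f(x,y)|<\varepsilon.$$

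Take uniform grids in the two boxes, with $M$ points per coordinate. For each $\varepsilon$, averaging gives an outcome $(T,\alpha,\beta)$ that succeeds on at least a $p_0$ fraction of the grid pairs. Apply the cited result to the tuples $(x,\alpha(x),T,\varepsilon)$ and $(y,\beta(y))$ over the grids. Put
$$G_1=\{x:\exists\xi\ (x,\xi,T,\varepsilon)\in S_1\},\qquad G_2=\{y:\exists\zeta\ (y,\zeta)\in S_2\}.$$
Each $G_i$ contains at least a $\delta$ fraction of its grid and belongs to a definable family independent of $M$ and $\varepsilon$.

By uniform finiteness, each $G_i$ meets every axis-parallel line in boundedly many intervals. Replace counting measure by Lebesgue measure one coordinate at a time. Each replacement changes the density of $G_i$ by $O(1/M)$. For a sufficiently large fixed $M$, both sets therefore have volume at least $\delta/2$.

Choose witnesses $\xi=\alpha'(x)$ and $\zeta=\beta'(y)$ definably on these sets, and extend them by zero. The maps $\alpha',\beta'$ belong to fixed definable families. They satisfy $|T(\alpha'(x),\beta'(y))-f(x,y)|<\varepsilon$ on $G_1\times G_2$, which has volume at least $\delta^2/4$. Proposition 8 and Theorem 6 give $\underline{\mathrm R}(\langle n,d,m-1\rangle)\le180s$. The threshold $\varepsilon_0$ follows as in Theorem 1(a). □

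## C PROOF OF PROPOSITION 11

Put $\eta=\delta/6$. For fixed $K$, consider the hyperplanes
$$\langle q,k_j-k_{j'}\rangle=l\eta,\qquad k_j\ne k_{j'},\quad l\in\mathbb Z,\quad|l|\le\lceil\eta^{-1}\ln(m/\eta)\rceil.$$
Two queries with the same sign pattern have a common key of largest score. Subtract its score and exponentiate, obtaining weight vectors $w,w'$ with $\|w\|_1\ge1$.

For each $j$, either both weights are at most $\eta/m$, or their ratio lies in $[e^{-\eta},e^\eta]$. Hence $\|w-w'\|_1\le2\eta\|w\|_1+\eta\le3\eta\|w\|_1$. After normalization, the two vectors differ by at most $6\eta$ in $\ell_1$. The two attention outputs thus differ by at most $\delta$.

Kane et al. (2018, Theorem 1.1) show that the signs of any $M$ linear forms on $\mathbb R^D$ can be determined by a deterministic linear decision tree of depth $O(D^4\log D\log M)$. Apply this with $D=d+1$ and $\log M=O(\log(m/\delta))$. Pad the result to a complete ternary tree whose depth is independent of $K$.

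Store in the cache the coefficients of every test. For every reachable leaf, also store the attention output of one query that reaches it. A program simulates each test with $d$ products and one sign test. It processes the $n$ queries in turn and returns the stored outputs, at total cost $O(nd^6\log(m/\delta))$. □
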